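# SHARP LIMITS OF PENALTY CONTINUATION FOR TOTAL VARIATION IMAGE RECONSTRUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FTVd algorithm of Wang, Yang, Yin and Zhang minimizes a quadratic penalty approximation of the isotropic total variation (TV) model while increasing the penalty parameter $\beta$. We determine how fast this approach can converge on a fixed periodic image with a nonsingular blur. Unless the penalty is eventually exact, its error has exact order $\beta^{-\alpha}$ with $\alpha\in\{1,\frac23,\frac47,\frac8{15},\dots\}$. We construct images attaining each of these exponents. For denoising, and for blurs that are positive functions of the discrete Laplacian, the $k$-th iterate on these images has error at least $ck^{-\alpha}$ under *every* sequence of penalty parameters, including adaptive and nonmonotone ones. A doubling scheme attains this order. For such blurs and even $n$, the best exponent achievable on all $n\times n$ images is therefore $\frac12+2^{-n^2+O(n)}$. For anisotropic TV, the exponent $1$ is always achievable.

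**Key words.** Half-quadratic, continuation, isotropic total variation, lower bound, singularity degree

**AMS subject classifications.** 68U10, 65K10, 90C25, 90C31

## 1. Introduction

In this paper, we study how much the choice of penalty parameters can speed up a standard deblurring algorithm. Let $f\in\mathbb R^{n^2}$ be an observed $n\times n$ image, $K$ a blurring operator and $\mu>0$. The TV/$L^2$ model [10] is

$$\min_u\ \sum_i\|D_iu\|+\frac\mu2\|Ku-f\|^2,\tag{1.1}$$

where $D_iu\in\mathbb R^2$ is the periodic forward difference gradient at pixel $i$. Wang, Yang, Yin and Zhang [13] approximate (1.1) by

$$\min_{w,u}\ \sum_i\|w_i\|+\frac\beta2\sum_i\|w_i-D_iu\|^2+\frac\mu2\|Ku-f\|^2.\tag{1.2}$$

Their algorithm, FTVd, minimizes (1.2) alternately in $w$ and $u$, and raises $\beta$ along the way. Their convergence theory concerns a fixed $\beta$, and they leave two questions open. How large must $\beta$ be for a given accuracy [13, §3]? What is the most efficient way to vary it [13, §4]?

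We answer both questions at the level of convergence orders, the second in the worst case over images. Throughout, **$K$ is nonsingular**, so (1.1) and (1.2) determine unique images $u^*$ and $u_\beta$. The answers involve the exponents

$$\alpha_d=\frac1{2-2^{-d}}=\frac12+\frac1{2^{d+2}-2},\qquad d=0,1,2,\dots$$

**1.1. Notation.** All norms are Euclidean. We write $Du=(D_iu)_i$, $\mathrm{TV}(u)=\sum_i\|D_iu\|$, $L=D^TD$, $H=\mu K^TK$ and $\|u\|_H^2=\langle u,Hu\rangle$. The spectrum of the five-point Laplacian $L$ lies in $[0,8]$. Let $\mathcal B=\{p:\|p_i\|\le1\text{ for all }i\}$, and let $\mathcal P$ be the projection onto $\mathcal B$.

Positive constants $c,C$ may change from line to line. They may depend on $n,K,\mu,f$, but never on the penalty parameters or the iteration number. We write $a\asymp b$ for $cb\le a\le Cb$.

**1.2. Existing estimates.** Eliminating $w$ from (1.2) replaces TV by a Huber function that differs from it by $O(1/\beta)$, as in [9]. Strong convexity then gives the standard estimate $\|u_\beta-u^*\|=O(\beta^{-1/2})$. Xu, Yan, Lin and Yang [14] prove upper bounds for continuation in a smoothing parameter, with an accelerated inner solver.

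These results do not say which orders occur for a fixed image. Nor do they exclude a much faster irregular schedule for FTVd. The latter possibility deserves attention, since nonmonotone step sizes alone can accelerate gradient descent [1]. We know of no earlier lower bound covering all FTVd schedules.

**1.3. Contributions.** There are three main results.

1. For every $f$, either $u_\beta=u^*$ for all large $\beta$, or $\|u_\beta-u^*\|\asymp\beta^{-\alpha_d}$ as $\beta\to\infty$, for an integer $d\le n^2$ (Theorem 3.3).
2. For even $n\ge4$, explicit images realize each $d\le n-2$, and also $d=n^2-\frac{13}2n+12$ (Theorem 4.4). Thus every exponent occurs, and the bound $d\le n^2$ is sharp up to $O(n)$.
3. Suppose that $K$ is a positive function of $L$, such as the identity or a discrete Gaussian. On the same images, FTVd started at $f$ satisfies $\|u^k-u^*\|\ge ck^{-\alpha_d}$ for every schedule and every $k\ge1$ (Theorem 5.5). A single schedule, independent of $f$, matches this bound (Theorem 5.1).

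**1.4. Organization.** Section 2 recalls the algorithm and discusses related works. Section 3 classifies the penalty error, Section 4 constructs the images, and Section 5 treats continuation. Extensions and concluding remarks follow in Sections 6 and 7.

## 2. Basic algorithm, optimality and related works

**2.1. The algorithm with an arbitrary schedule.** A *schedule* is any sequence of positive numbers $\beta_k$. We write $t=1/\beta$ and $t_k=1/\beta_k$. Starting from $u^0=f$, the iteration of [13] is

$$p^k=\mathcal P(Du^k/t_k),\qquad w^{k+1}=Du^k-t_kp^k,\qquad (L+t_kH)u^{k+1}=D^Tw^{k+1}+t_k\mu K^Tf.\tag{2.1}$$

The index $k$ counts all inner iterations, so every rule for stopping the inner loop and updating $\beta$ produces a schedule. The shrinkage map $Du^k\mapsto w^{k+1}$ is nonexpansive [13, Proposition 3.1].

PROPOSITION 2.1. *Let $\gamma=\lambda_{\min}(H)/8$. If $t>0$ and $(L+tH)e=D^Tz$, then*

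$$\|De\|\le\frac{\|z\|}{1+\gamma t}\qquad\text{and}\qquad\|e\|\le C\|De\|.$$

*Proof.* Pairing with $e$ gives $(1+\gamma t)\|De\|^2\le\langle z,De\rangle$. Pairing with the constant image $\mathbf 1$ gives $\langle H\mathbf 1,e\rangle=0$, and $D$ is injective on this hyperplane. $\square$

**2.2. Optimality conditions.** The set of dual solutions of (1.1) is

$$P^*=\{p\in\mathcal B:D^Tp=\mu K^Tf-Hu^*\}.$$

By optimality, some $p\in P^*$ satisfies $\langle p,Du^*\rangle=\mathrm{TV}(u^*)$, and hence all do. In particular, $p_i=D_iu^*/\|D_iu^*\|$ wherever $D_iu^*\ne0$.

The image $u_\beta$ is characterized by $D^Tp_\beta=\mu K^Tf-Hu_\beta$, where $p_\beta=\mathcal P(Du_\beta/t)$. Thus, for any $p^*\in P^*$,

$$H(u_\beta-u^*)=D^T(p^*-p_\beta).\tag{2.2}$$

The projection satisfies $\langle Du_\beta-tp_\beta,q-p_\beta\rangle\le0$ for all $q\in\mathcal B$. Since $\langle Du^*,p^*-p_\beta\rangle\ge0$, we obtain

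$$\|u_\beta-u^*\|_H^2\le\langle Du_\beta,p^*-p_\beta\rangle\le t\langle p_\beta,p^*-p_\beta\rangle\le t\langle p^*,p^*-p_\beta\rangle.\tag{2.3}$$

We use two further facts. First,

$$\|b-a\|^2\le2\langle a,a-b\rangle\qquad\text{if }\|a\|=1,\ \|b\|\le1,\tag{2.4}$$

with equality if $\|b\|=1$. Second, by Hoffman's theorem [7], the distance from a point to the solution set of a fixed feasible system of linear equations and inequalities is at most a constant times its largest constraint violation.

**2.3. Related works.** Model (1.2) is an additive half-quadratic model in the sense of Geman and Yang [6]; see also [8].

The powers $2^{-d}$ are familiar from error bounds. They appear in the work of Wang and Pang [12] on convex quadratic inequalities and of Sturm [11] on matrix inequalities, and in the recent generalization of [12] by Yi, Li and Pong [15]. Chains of tangent quadratic constraints are the classical sharpness examples. Our nested sets in Section 3 are a form of facial reduction [2], and Lemmas 3.1 and 4.1 use the repeated square root argument of this literature. The use of a Hölder error bound to estimate a regularization error from above appears in Friedlander and Tseng [5].

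We add a matching lower bound on the penalty error for every instance, and a chain of almost maximal length inside the unweighted pixel grid. Lower bounds on $\|u_\beta-u^*\|$ do not transfer automatically to the iterates, which need not follow the path $\beta\mapsto u_\beta$. Section 5 supplies a separate argument for them.

## 3. Analysis of the penalty error

In this section $p^*$ is the element of $P^*$ of least norm. Call $y$ *admissible* if $p^*+y\in\mathcal B$. For such $y$, define $R(y)\ge0$ and $\Psi_t(y)$ by

$$R(y)^2=\tfrac12\langle D^Ty,H^{-1}D^Ty\rangle-\langle Du^*,y\rangle,\qquad \Psi_t(y)=R(y)^2+t\langle p^*,y\rangle+\tfrac t2\|y\|^2.$$

Here $-\langle Du^*,y\rangle=-\sum_i\|D_iu^*\|\langle p_i^*,y_i\rangle$ is a sum of nonnegative terms. By (2.2), the gradient of the convex function $\Psi_t$ at $y_\beta=p_\beta-p^*$ is $tp_\beta-Du_\beta$. The projection inequality therefore shows that $y_\beta$ minimizes $\Psi_t$ over the admissible vectors.

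Let $A=\{i:\|p_i^*\|=1\}$ and $E_0=\{i:D_iu^*\ne0\}\subset A$. Define recursively

$$\begin{aligned}\mathcal C_j&=\{y:\ D^Ty=0,\quad y_i=0\ (i\in E_j),\quad\langle p_i^*,y_i\rangle\le0\ (i\in A)\},\\ E_{j+1}&=\{i\in A:\ \langle p_i^*,y_i\rangle=0\text{ for all }y\in\mathcal C_j\}.\end{aligned}$$

The sets $E_j$ increase. By summing finitely many members of $\mathcal C_j$, we can choose

$$z^j\in\mathcal C_j\quad\text{with}\quad\langle p_i^*,z_i^j\rangle<0\ \text{ for all }i\in A\setminus E_{j+1}.\tag{3.1}$$

Some $j\le n^2$ has $E_{j+1}=E_j$. For this $j$, any $y\in\mathcal C_j$ and any $\epsilon>0$, the vector $p^*+s(y+\epsilon z^j)$ lies in $P^*$ for small $s>0$. Minimality of $\|p^*\|$ then gives $\langle p^*,y\rangle\ge0$. We may therefore define the *depth*

$$d=\min\{j:\langle p^*,y\rangle\ge0\text{ for all }y\in\mathcal C_j\}\le n^2.$$

The next two lemmas determine how far $\|p^*+y\|$ can fall when $R(y)$ is small.

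LEMMA 3.1. *If $y$ is admissible and $R(y)\le1$, then $-\langle p^*,y\rangle\le CR(y)^{2^{-d}}$.*

*Proof.* Put $\delta=R(y)$. We show by induction that $\operatorname{dist}(y,\mathcal C_j)\le C\delta^{2^{-j}}$. We have $\|D^Ty\|\le C\delta$, and $\langle p_i^*,y_i\rangle\le0$ on $A$. On $E_0$, (2.4) gives $\|y_i\|\le C\delta$. Hoffman's theorem now proves the case $j=0$.

If the claim holds for $j$, then $|\langle p_i^*,y_i\rangle|\le C\delta^{2^{-j}}$ on $E_{j+1}$. By (2.4), $\|y_i\|\le C\delta^{2^{-j-1}}$ there, and Hoffman's theorem gives the claim for $j+1$. The case $j=d$ implies the lemma. $\square$

LEMMA 3.2. *If $d\ge1$, then for every small $\delta>0$ there is an admissible $y$ with*

$$R(y)\le C\delta\qquad\text{and}\qquad\langle p^*,y\rangle+\tfrac12\|y\|^2\le-c\delta^{2^{-d}}.$$

*Proof.* Some member of $\mathcal C_{d-1}$ has negative inner product with $p^*$. Adding a large multiple of it to $z^{d-1}$ preserves (3.1) and makes $\langle p^*,z^{d-1}\rangle<0$. Define $z_i^{-1}=0$ on $E_0$ and $z_i^{-1}=-p_i^*$ elsewhere. Set

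$$y=\sum_{j=0}^dc_j\delta^{2^{-j}}z^{j-1},\qquad c_0=1.$$

On $E_0$ we have $y_i=0$. Off $A$, the constraint $\|p_i^*+y_i\|\le1$ holds for small $\delta$.

If $i\in E_j\setminus E_{j-1}$ with $1\le j\le d$, then $z_i^l=0$ for $l\ge j$ and $z_i^{j-1}\perp p_i^*$. Hence

$$\|p_i^*+y_i\|^2-1=\delta^{2^{1-j}}\Big(2c_{j-1}\langle p_i^*,z_i^{j-2}\rangle+c_j^2\|z_i^{j-1}\|^2+o(1)\Big).$$

The inner product is negative. We can thus choose $c_1,\dots,c_d>0$ successively so that all these expressions are negative for small $\delta$. For $i\in A\setminus E_d$, the leading term is $2c_d\delta^{2^{-d}}\langle p_i^*,z_i^{d-1}\rangle<0$. So $y$ is admissible.

Since $D^Ty=\delta D^Tz^{-1}$ and $\langle Du^*,y\rangle=0$, we have $R(y)\le C\delta$. Finally, the leading term of $\langle p^*,y\rangle+\frac12\|y\|^2$ is $c_d\delta^{2^{-d}}\langle p^*,z^{d-1}\rangle$. $\square$

THEOREM 3.3 (Possible orders). *Either $u_\beta=u^*$ for all large $\beta$, or $\|u_\beta-u^*\|\asymp\beta^{-\alpha_d}$ as $\beta\to\infty$, where $d\le n^2$ is the depth.*

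*Proof.* Write $R=R(y_\beta)$. From $\Psi_t(y_\beta)\le\Psi_t(0)=0$ we get $R^2\le-t\langle p^*,y_\beta\rangle$. Thus $R\to0$, and Lemma 3.1 gives $R\le Ct^{\alpha_d}$.

By (2.2), the first term of $R^2$ is $\frac12\|u_\beta-u^*\|_H^2$, so $u_\beta\to u^*$. For large $\beta$ and $i\in E_0$, we then have $(p_\beta)_i=D_iu_\beta/\|D_iu_\beta\|$. The equality case of (2.4) bounds the second term of $R^2$ by $C\|u_\beta-u^*\|^2$. Hence $R\asymp\|u_\beta-u^*\|$, and only the lower bound remains.

Let $d\ge1$, and note that $1+2^{-d}\alpha_d=2\alpha_d$. Lemma 3.2 with $\delta=\epsilon t^{\alpha_d}$ and a small fixed $\epsilon$ gives $\Psi_t(y_\beta)\le-ct^{2\alpha_d}$. Lemma 3.1 gives $\Psi_t(y_\beta)\ge-CtR^{2^{-d}}$. Therefore $R\ge ct^{\alpha_d}$.

Let $d=0$, and suppose that $\beta\|u_\beta-u^*\|\to0$ along a sequence $\beta\to\infty$. Along it, $p_\beta$ tends to the field $q$ that equals $p^*$ on $E_0$ and vanishes elsewhere. By (2.2), $q\in P^*$. For all large $\beta$ we have $\mathcal P(\beta Du^*)=q$, so $u^*$ satisfies the condition characterizing $u_\beta$. $\square$

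If some $q\in P^*$ has $\|q_i\|<1$ off $E_0$, then the vector $q-p^*\in\mathcal C_0$ shows that $E_1=E_0$, and $d=0$. Exponents below $1$ thus require a failure of strict complementarity.

## 4. A family of slow images

Let $n\ge4$ be even, and fix

$$d\in\{0,1,\dots,n-2\}\cup\{n^2-\tfrac{13}2n+12\}.\tag{4.1}$$

**4.1. The construction.** Relabel the pixel $(i_1,i_2)$ as $[a,r]=[i_1,-i_1-i_2]$, modulo $n$. We call $a$ its column and $r$ its row. The three-pixel stencils of the operators $D_i$ become

$$T(a,r)=\{[a,r],\ [a+1,r],\ [a,r+1]\}.$$

We define images $v_0,\dots,v_d$, each zero wherever it is not specified. Let $v_0[a,0]=(-1)^a$. The Laplacian neighbors of $[a,r]$ are $[a,r\pm1]$, $[a+1,r-1]$ and $[a-1,r+1]$, which gives the well-known relation

$$Lv_0=4v_0.\tag{4.2}$$

If $d=1$, let $v_1[a,1]=(-1)^a$.

If $d\ge2$, take $(X,Y)=(d-1,1)$ when $d\le n-2$, and $(X,Y)=(n-3,n-3)$ otherwise. We use two disjoint paths of distinct pixels.

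- The *chain* $x_1,\dots,x_m$ traverses rows $1,\dots,Y$ in order. It runs through $[1,r],\dots,[X,r]$ for odd $r$, and through $[X,r],\dots,[2,r]$ for even $r$. Thus $m=XY-(Y-1)/2=d-1$.
- The *wire* $W$ starts at $[X,Y+1]$ and runs left to $[1,Y+1]$. From there it follows $[1,r],[0,r],[-1,r],[0,r-1]$ for $r=Y+1,Y-1,\dots,2$. It continues through $[n-1,1],[n-2,1],\dots,[X+1,1]$, and climbs column $X+1$ to its last pixel, $x_{m+1}:=[X+1,Y]$.

For $1\le j\le m$, let $v_j$ be the indicator of $x_j$. Let $v_d$ take the values $1,2,3,\dots$ along the wire.

TABLE 4.1. *The case $n=6$, $d=9$. Signs show $v_0$, and numbers show $v_d$.*

| | $a=-1$ | $0$ | $1$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|---|---|
| $r=5$ | | | | | | |
| $r=4$ | 5 | 4 | 3 | 2 | 1 | |
| $r=3$ | | 6 | $x_6$ | $x_7$ | $x_8$ | 14 |
| $r=2$ | 9 | 8 | 7 | $x_5$ | $x_4$ | 13 |
| $r=1$ | 11 | 10 | $x_1$ | $x_2$ | $x_3$ | 12 |
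| $r=0$ | − | + | − | + | − | + |

The *level* of stencil $i$ is the least $j$ with $D_iv_j\ne0$, if there is one. Let $J_j$ be the set of stencils of level $j$. Define

$$p_i^*=\frac{D_iv_j}{\|D_iv_j\|}\ \ (i\in J_j),\qquad p_i^*=0\ \text{ if $i$ has no level},\qquad f=\mu^{-1}K^{-T}D^Tp^*.\tag{4.3}$$

Then $u^*=0$ and $p^*\in P^*$.

For $d\ge2$ and $1\le j\le d$, put $V_j=\{x_j,\dots,x_m\}\cup W$, so that $V_d=W$. We need three properties of the paths.

**(G1)** *For $1\le j\le m$, there is a stencil $\{x_j,x_{j+1},z_j\}$ of level $j$. If $j<m$, then $z_j\in V_{j+2}$. The pixel $z_m$ is the first pixel of the wire.*

Indeed, a step between $[a,r]$ and $[a+1,r]$ has third pixel $[a,r+1]$, which lies on the wire or in a later row of the chain. The turns $[X,r]\to[X,r+1]$ and $[2,r]\to[1,r+1]$ have third pixels $[X+1,r]$ and $[1,r]$, both on the wire. None of these stencils meets row $0$.

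**(G2)** *Any two consecutive pixels of the wire share a stencil of level $d$.*

The shared stencil is $T(a,Y+1)$, or $T(0,r)$ with $r$ even, or $T(a,r)$ with $X+1\le a\le n-1$. Here $1\le r\le Y+1\le n-2$, so all of these avoid the chain and row $0$.

**(G3)** *The wire meets row $1$, and every pixel of row $1$ other than $x_1$ belongs to $V_2$.* This is immediate from the definitions.

**4.2. Three estimates.** For $p\in\mathcal B$, define

$$\Delta_j(p)=\sum_{i\in J_j}\langle D_iv_j,p_i^*-p_i\rangle.$$

This function is affine in $p$, and each summand is nonnegative. By (2.4),

$$\|p_i-p_i^*\|\le C\Delta_j(p)^{1/2}\qquad(i\in J_j).\tag{4.4}$$

LEMMA 4.1. *If $p\in\mathcal B$ and $\|D^T(p-p^*)\|\le\delta$, then $\Delta_j(p)\le C\delta^{2^{-j}}$ for $0\le j\le d$.*

*Proof.* Since $\Delta_j$ is bounded, we may assume $\delta\le1$. The field $Dv_j$ is supported on levels at most $j$. Expanding $\langle Dv_j,p^*-p\rangle\le C\delta$ and using (4.4) gives $\Delta_j\le C\delta+C\sum_{l<j}\Delta_l^{1/2}$. Induction completes the proof. $\square$

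The next lemma applies to every image $u$, which will let us use it on arbitrary iterates.

LEMMA 4.2. *There is $\eta>0$ with the following property. If $t>0$ and $p=\mathcal P(Du/t)$ satisfies $\Delta_j(p)\le\eta$ for $0\le j\le d$, then*

$$t\le C\|Du\|\prod_{j=0}^{d-1}\Delta_j(p)^{1/2}.$$

*Proof.* Put $\theta_j=\Delta_j(p)^{1/2}$. We have $D_iu=\lambda_ip_i$ with $\lambda_i=\max\{t,\|D_iu\|\}$. For small $\eta$, (4.4) gives $t\le\lambda_i\le2\|D_iu\|$ on every stencil that has a level. For pixels $x,x'$ of a stencil $i\in J_j$, it also gives

$$u(x)-u(x')=\lambda_i\left(\frac{v_j(x)-v_j(x')}{\|D_iv_j\|}+O(\theta_j)\right).\tag{4.5}$$

The case $d=0$ follows from $t\le2\|D_iu\|$.

Applying (4.5) on $T(a,0)$ yields $|u[a,0]+u[a+1,0]-2u[a,1]|\le C\theta_0\|Du\|$. In the alternating sum over $a$, the terms from row $0$ cancel. Thus

$$\Big|\sum_a(-1)^au[a,1]\Big|\le C\theta_0\|Du\|.\tag{4.6}$$

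If $d=1$, then (4.5) on $T(a,1)$ gives $(-1)^a(u[a,1]-u[a+1,1])\ge ct$. Summing over $a$ and using (4.6) proves this case.

Let $d\ge2$, and put $\omega_j=\max_{V_j}u-\min_{V_j}u$. By (G1) and (4.5),

$$|u(x_{j+1})-u(z_j)|\le C_0\theta_j\omega_j\qquad(1\le j\le m).$$

By (G2) and (4.5), $u$ increases by at least $ct$ at each step of the wire. Therefore

$$ct\le\omega_d=u(x_{m+1})-u(z_m)\le C_0\theta_m\omega_m.\tag{4.7}$$

For $j<m$, we have $z_j\in V_{j+2}$, so $\omega_{j+1}\le\omega_{j+2}+C_0\theta_j\omega_j$. If $2C_0\sqrt\eta\le\frac12$, downward induction from (4.7) absorbs the term $\omega_{j+2}$ and gives

$$\omega_{j+1}\le2C_0\theta_j\omega_j\qquad(1\le j\le m).\tag{4.8}$$

The sum in (4.6) is unchanged when a constant is subtracted from $u$. Subtracting a value of $u$ on $V_2$ and using (G3), we get $\omega_1\le C\theta_0\|Du\|+(n+1)\omega_2$. For small $\eta$, (4.8) absorbs the last term, so $\omega_1\le C\theta_0\|Du\|$. Together with (4.7) and (4.8), this proves the lemma. $\square$

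LEMMA 4.3. *Let $G(u)=\mathrm{TV}(u)-\langle p^*,Du\rangle$. There is $c_1>0$ such that $G(u)+|\langle v_0,u\rangle|\ge c_1\|Du\|$ for all $u$.*

*Proof.* Both sides are continuous, nonnegative, positively homogeneous and unchanged by adding constants. It suffices to show that $G(u)=\langle v_0,u\rangle=0$ forces $u$ to be constant.

If $G(u)=0$, then $D_iu=\lambda_iD_iv_j$ with $\lambda_i\ge0$ on $J_j$, and $D_iu=0$ on stencils without a level. By (4.2),

$$0=4\langle v_0,u\rangle=\sum_{i\in J_0}\lambda_i\|D_iv_0\|^2.$$

Thus $u$ has a single value on rows $0$ and $1$, which we may take to be zero.

If $d\ge2$, then $u$ is nondecreasing along the wire, and $u(x_{j+1})=u(z_j)$ for $1\le j\le m$. The case $j=m$ and (G3) give $u=0$ on the wire. Downward induction then gives $u=0$ on the chain. So, for every $d$, $u$ vanishes on the supports of all the $v_j$.

Suppose that $u$ vanishes on row $r$ but $u[a,r+1]\ne0$. On $T(a,r)$, $u$ is then a constant plus a positive multiple of some $v_j$. Since $v_j[a,r+1]=0$, this forces $v_j[a,r]=v_j[a+1,r]\ne0$. No $v_j$ takes the same nonzero value at adjacent pixels of a row. By induction on $r$, $u=0$. $\square$

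THEOREM 4.4 (Every order occurs). *Let $n\ge4$ be even and let $d$ satisfy (4.1). For every nonsingular $K$ and every $\mu>0$, the image (4.3) satisfies $\|u_\beta-u^*\|\asymp\beta^{-\alpha_d}$ as $\beta\to\infty$.*

*Proof.* Put $\delta=\|u_\beta\|$, which tends to zero by (2.3). By (2.2) and Lemma 4.1, $\Delta_j(p_\beta)\le C\delta^{2^{-j}}$. Now (2.3) gives

$$\delta^2\le Ct\sum_j\Delta_j(p_\beta)\le Ct\delta^{2^{-d}},$$

while Lemma 4.2 gives $t\le C\delta^{2-2^{-d}}$. $\square$

## 5. Continuation schemes

**5.1. An upper bound.** The *doubling schedule* performs $\lceil3\cdot2^\ell/\gamma\rceil$ iterations with $\beta=2^\ell$, for $\ell=0,1,2,\dots$. Its analysis is the usual stagewise one; compare [14].

THEOREM 5.1. *Let $f$ be any image with $\|u_\beta-u^*\|=O(\beta^{-\alpha})$, where $0<\alpha\le1$. Then the doubling schedule gives $\|u^k-u^*\|=O(k^{-\alpha})$.*

*Proof.* The image $u_\beta$ is a fixed point of (2.1). By Proposition 2.1 and nonexpansiveness, an iteration with parameter $\beta$ divides $\|D(u-u_\beta)\|$ by at least $1+\gamma/\beta$. By Bernoulli's inequality, a full stage divides it by at least $4$.

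Let $\epsilon_\ell$ be the value of $\|D(u-u^*)\|$ at the start of stage $\ell$, and let $b_\ell=\|D(u_{2^\ell}-u^*)\|\le C2^{-\alpha\ell}$. Then $\epsilon_{\ell+1}\le\epsilon_\ell/4+2b_\ell$, so $\epsilon_\ell\le C2^{-\alpha\ell}$. An iterate produced in stage $\ell$ has $k\le C2^\ell$ and $\|u^k-u^*\|\le C(\epsilon_\ell+2^{-\alpha\ell})$, again by Proposition 2.1. $\square$

**5.2. A lower bound for all schedules.** In this subsection $f$ is given by (4.3), so (2.1) becomes

$$(L+t_kH)u^{k+1}=Lu^k+t_kD^T(p^*-p^k).\tag{5.1}$$

It helps to view $t_k$ as a time step. We first show that many steps are needed to spend a given amount of time near the solution.

LEMMA 5.2. *There is $\delta_0>0$ with the following property. Let $k_1<k_2$ and $\sigma>0$, and suppose that $\|u^k\|\le\sigma$ for $k_1\le k\le k_2$. Put $\tau=\sum_{k=k_1}^{k_2-1}t_k$ and $\delta=\sigma(1+1/\tau)$. If $\delta\le\delta_0$, then*

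$$k_2-k_1\ge c\,\tau\,\delta^{-1/\alpha_d}.$$

*Proof.* All sums over $k$ run from $k_1$ to $k_2-1$. Let $\bar p=\tau^{-1}\sum_kt_kp^k\in\mathcal B$. Summing (5.1) gives

$$\tau D^T(p^*-\bar p)=L(u^{k_2}-u^{k_1})+\sum_kt_kHu^{k+1},$$

so $\|D^T(p^*-\bar p)\|\le C\delta$. Since each $\Delta_j$ is affine, Lemma 4.1 yields

$$\sum_k\frac{t_k}\tau\sum_{j=0}^d\delta^{-2^{-j}}\Delta_j(p^k)\le C_1.$$

Call $k$ *good* if its inner sum is at most $2C_1$. By Markov's inequality, the good steps have total length at least $\tau/2$. If $\delta_0$ is small, Lemma 4.2 applies at each good step and gives

$$t_k\le C\sigma\delta^{1-2^{-d}}\le C\delta^{1/\alpha_d}.$$

The result follows by counting the good steps. $\square$

It remains to exclude a shortcut in which well-chosen long steps land close to $u^*$. For this we use the following assumption.

ASSUMPTION 1. $K=g(L)$ for a function $g$ that is positive on $[0,8]$.

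Examples are $K=I$, the averaging kernels $(I-\epsilon L)^N$ with $0<\epsilon<1/8$, and the discrete Gaussians $e^{-\epsilon L}$. Put

$$s_k=\langle v_0,u^k\rangle,\qquad\kappa=\mu g(4)^2/4.$$

LEMMA 5.3. *Under Assumption 1, every schedule satisfies*

$$s_k>0,\qquad s_{k+1}\ge e^{-\kappa t_k}s_k,\qquad s_{k+1}\ge c\min\{t_k,1\}.$$

*Proof.* By (4.2) and (4.3), $s_0=\mathrm{TV}(v_0)/(\mu g(4))>0$. Pairing (5.1) with $v_0$ gives

$$(1+\kappa t_k)s_{k+1}=s_k+\tfrac14t_k\Delta_0(p^k).\tag{5.2}$$

Since $\Delta_0\ge0$, the first two claims follow.

For the third, it suffices to bound the right side of (5.2) below by $ct_k$. By (4.4), there is $\eta'>0$ such that $\Delta_0(p^k)\le\eta'$ implies $\langle p_i^*,p_i^k\rangle\ge\frac12$ on $J_0$. In that case, since $D_iu^k=\lambda_ip_i^k$ with $\lambda_i\ge t_k$, we have $4s_k=\langle Dv_0,Du^k\rangle\ge ct_k$. Otherwise the second term in (5.2) is at least $\eta't_k/4$. $\square$

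The scalar $s_k$ also controls the whole error.

LEMMA 5.4. *Under Assumption 1, $\|u^k\|\le Cs_k$ for every schedule and every $k$.*

*Proof.* Put $r_k=\|Du^k\|$ and $t=t_k$. Proposition 2.1 and $\|p^k-p^*\|\le2n$ give

$$r_{k+1}\le\frac{\|Du^k-t(p^k-p^*)\|}{1+\gamma t}\le\frac{r_k+2nt}{1+\gamma t}.\tag{5.3}$$

Hence $r_k\le\bar r:=\max\{r_0,2n/\gamma\}$. With $c_1$ from Lemma 4.3, set

$$c_2=\frac{c_1}{12n^2},\qquad\nu=\frac{4\kappa}{c_1},\qquad\Phi_k=\frac{e^{\nu r_k}-1}{s_k}.$$

Since $r_k\le\bar r$, we have $\Phi_k\asymp r_k/s_k$. We prove $\Phi_{k+1}\le\max\{\Phi_k,C\}$ in three cases.

*Case 1: $t>c_2r_k$.* By (5.3) and Lemma 5.3, $r_{k+1}\le C\min\{t,1\}\le Cs_{k+1}$.

*Case 2: $t\le c_2r_k$ and $s_k>c_1r_k/2$.* Here $t\le c_2\bar r$, so $r_{k+1}\le Cr_k\le Cs_k\le Cs_{k+1}$.

*Case 3: $t\le c_2r_k$ and $s_k\le c_1r_k/2$.* Lemma 4.3 gives $G(u^k)\ge c_1r_k/2$. Also $\langle D_iu^k,p_i^k\rangle\ge\|D_iu^k\|-t$ for every $i$. Squaring the first inequality in (5.3) gives

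$$r_{k+1}^2\le r_k^2-2t\big(G(u^k)-n^2t\big)+4n^2t^2\le r_k^2-\tfrac12c_1tr_k.$$

Thus $r_{k+1}\le r_k-c_1t/4$, and $e^{\nu r_{k+1}}-1\le e^{-\kappa t}(e^{\nu r_k}-1)$. By Lemma 5.3, $\Phi_{k+1}\le\Phi_k$.

It follows that $r_k\le Cs_k$ for all $k$. Proposition 2.1 gives $\|u^k\|\le Cr_k$ for $k\ge1$, and the case $k=0$ holds because $s_0>0$. $\square$

We can now prove the main result.

THEOREM 5.5 (No faster continuation). *Let $n\ge4$ be even, let $d$ satisfy (4.1), and let Assumption 1 hold. For the image (4.3), there is $c>0$ such that, for every schedule, the iterates (2.1) started at $u^0=f$ satisfy*

$$\|u^k-u^*\|\ge c\,k^{-\alpha_d}\qquad\text{for all }k\ge1.$$

*The doubling schedule attains this order.*

*Proof.* Since $\|u^k\|\ge s_k/\|v_0\|$, it suffices to bound $\sigma=s_k$ from below. We may assume that $\sigma$ is smaller than a suitable constant, and in particular that $2\sigma<s_0$.

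Let $k_1<k$ be the last index before $k$ with $s_{k_1}>2\sigma$. Then $s_j\le2\sigma$ for $k_1<j\le k$. As $\sigma$ is small, Lemma 5.3 forces $t_{k_1}<1$, and hence $s_{k_1}\le2e^\kappa\sigma$. By Lemma 5.4, $\|u^j\|\le C\sigma$ for $k_1\le j\le k$.

Let $\tau=\sum_{j=k_1}^{k-1}t_j$. Lemma 5.3 gives $\sigma\ge2\sigma e^{-\kappa\tau}$, so $\tau\ge(\ln2)/\kappa$. Lemma 5.2 therefore applies with $\delta\le C\sigma$, and

$$k\ge k-k_1\ge c\,\sigma^{-1/\alpha_d}.$$

This is the lower bound. The last assertion follows from Theorems 4.4 and 5.1. $\square$

The constant is uniform over schedules. The bound thus holds even if $\beta_0,\dots,\beta_{k-1}$ are optimized with full knowledge of $f$, $u^*$ and $k$.

COROLLARY 5.6. *Let $n\ge4$ be even and let Assumption 1 hold. Let $\alpha^*$ be the supremum of those $\alpha$ such that every $n\times n$ image admits a schedule with $\|u^k-u^*\|=O(k^{-\alpha})$. Then*

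$$\alpha_{n^2}\le\alpha^*\le\alpha_{n^2-13n/2+12},\qquad\text{and hence}\qquad\alpha^*=\tfrac12+2^{-n^2+O(n)}.$$

*Proof.* Combine Theorems 3.3, 5.1 and 5.5. $\square$

## 6. Extensions

*Anisotropic TV.* Here $\mathcal B$ is a cube and $P^*$ is a polyhedron. Relations (2.1)–(2.3) and Theorem 5.1 are unchanged. Take $p^*$ of least norm, so that $\langle p^*,p^*-q\rangle\le0$ for $q\in P^*$. By (2.3), Hoffman's theorem and (2.2),

$$\|u_\beta-u^*\|_H^2\le t\|p^*\|\operatorname{dist}(p_\beta,P^*)\le Ct\|u_\beta-u^*\|.$$

For every image and every nonsingular $K$, the penalty error is therefore $O(1/\beta)$, and the doubling schedule has error $O(1/k)$. The two forms of TV share the fixed-$\beta$ analysis of [13], but they have different worst-case orders under continuation.

*Other blurs.* Let $K$ be any nonsingular operator, with $f$ as in (4.3). We claim that no schedule with $\sum_k1/\beta_k=\infty$ has error $O(k^{-\alpha})$ for an $\alpha>\alpha_d$. For each $\epsilon>0$, divergence gives $\sum_{j=k}^{2k-1}t_j\ge k^{-\epsilon}$ for infinitely many powers of two $k$. Lemma 5.2 does not use Assumption 1, and it would give $k\ge ck^{-\epsilon+(\alpha-\epsilon)/\alpha_d}$ for these $k$. This is impossible when $\epsilon$ is small.

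*Averaged iterates.* The proof of Theorem 5.5 shows that $\langle v_0,u^j\rangle\ge ck^{-\alpha_d}$ for all $j\le k$. Its lower bound therefore holds for every convex combination of $u^0,\dots,u^k$.

## 7. Concluding remarks

We have found all possible orders of the isotropic penalty error for nonsingular blurs. Under Assumption 1, the same numbers are the best orders that continuation can attain on explicit images.

These results concern high accuracy at a fixed image size. We have not tracked how the constants depend on $n$, and the slow images violate strict complementarity, a condition that holds for almost all data [4]. There is thus no conflict with the good performance at moderate accuracy reported in [13].

The lower bound is specific to iteration (2.1). For example, the accelerated primal-dual method of Chambolle and Pock [3] has error $O(1/k)$ on every problem considered here. Theorem 5.5 shows that no tuning of $\beta$ can give FTVd the same guarantee.
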